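# Gradient Flow Can Converge to Robust ReLU Networks at Every Depth Beyond Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardi, Yehudai and Shamir proved that when a two-layer ReLU network is trained on $n$ nearly orthogonal points of norm $\sqrt d$, every KKT point of the margin-maximization problem has adversarial perturbations of size $O(\sqrt{d/n})$. They left the case of deeper networks open. We show that their theorem fails at every depth $L\ge3$. From an open set of initializations, gradient flow converges in direction to a network that withstands perturbations of size $\Omega(\sqrt d)$, which is the optimal order. This holds for arbitrarily large $n$ with balanced labels, on orthogonal data, on an open set of datasets satisfying their assumptions, and on every sufficiently orthogonal dataset after mean-centering. At depth three the robust network can be a local maximizer of the margin. We also show that on these data a depth-three local maximizer with two unused first-layer neurons is never robust.

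## 1 Introduction

Adversarial examples are small changes to an input that reverse the prediction of a trained network [Sze+14]. They occur even when a robust network fits the same data, which suggests that the training algorithm is partly responsible. Vardi, Yehudai and Shamir [VYS22] made this precise for two-layer ReLU networks. Once it has fit the data, gradient flow converges in direction to a Karush–Kuhn–Tucker (KKT) point for margin maximization. On nearly orthogonal data, they showed that every such point is non-robust, whatever the width or initialization. Their argument is specific to depth two, and they left its extension to deeper networks open.

In this work we show that the extension is false, in two senses. First, at every depth $L\ge3$ there are optimally robust KKT points, and gradient flow converges to such points from an open set of initializations. Thus the theorem cannot be restored by discarding initializations of measure zero. Second, at depth three there are robust local maximizers of the margin. Thus it cannot be restored by replacing the KKT conditions with local optimality. These local maximizers survive when the examples are replaced by small clusters, so the non-robustness theorem of Frei, Vardi, Bartlett and Srebro [FVBS23] for Gaussian mixtures also fails at depth three.

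Our proofs are constructive. The lower layers compress each block of eight examples into three dimensions, where the two classes form an XOR configuration. A neuron in the last hidden layer must then choose a sign in each block, and all choices cost the same. Taking the signs from a Hadamard matrix prevents small perturbations of different blocks from adding up. The main step is to show that this arrangement traps gradient flow.

### Related work

**Non-robustness of neural networks.** The closest results are [VYS22] and its extension to clustered data [FVBS23]. Li, Pan, Lyu and Li [LPLL25] analyze gradient descent on clusters and attribute the vulnerability to the averaging of cluster features. Melamed, Yehudai and Vardi [MYV23] consider data on a low-dimensional subspace. These works concern depth two. For deeper networks, adversarial examples are known to exist when the weights are random [DS20, BBC21]. Robustness without adversarial training has been proved for polynomial ReLU activations [MV25] and for finer labels [LPLL25]. We keep the ReLU activation, the binary labels and the loss.

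**Implicit bias.** We rely on the margin monotonicity and directional convergence theorems of Lyu and Li [LL20] and Ji and Telgarsky [JT20]. Vardi, Shamir and Srebro [VSS22] showed that the limit need not be a global or even a local optimum. A neuron that is inactive on one of a set of orthogonal inputs remains inactive on it during training; see, e.g., [BPF22]. We use a multilayer version of this observation.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $[n]=\{1,\dots,n\}$, and $\phi(t)=t_+=\max(t,0)$. Constants, including those in $O(\cdot)$, may depend on the depth $L$ and on nothing else.

**The setting.** The training data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$. We consider the networks
$$f(x;\theta)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1(x,\beta))\big),\qquad \theta=(W_1,\dots,W_L),$$
with all layers trained. The choice $\beta=1$ gives biases in the first layer, and $\beta=0$ gives none. In both cases $f$ is $L$-homogeneous in $\theta$. The network of [VYS22] has $L=2$ and $\beta=1$.

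Let $\ell$ be the exponential or logistic loss, and let $\mathcal L(\theta)=\sum_i\ell(y_if(x_i;\theta))$. *Gradient flow* is any locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. The *margin-maximization problem* is
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{such that}\quad y_if(x_i;\theta)\ge1\ \text{ for all } i\in[n].\tag{1}$$
A feasible $\theta$ is a *KKT point* if $\theta\in\sum_i\lambda_iy_i\,\partial^\circ_\theta f(x_i;\theta)$ for some $\lambda_i\ge0$ that vanish whenever $y_if(x_i;\theta)>1$. Local minimizers of (1) are KKT points [LL20]. Define the margin, the normalized margin and the smoothed margin by
$$\mu(\theta)=\min_iy_if(x_i;\theta),\qquad \Gamma(\theta)=\frac{\mu(\theta)}{\|\theta\|^L},\qquad \tilde\Gamma(\theta)=\frac{\ell^{-1}(\mathcal L(\theta))}{\|\theta\|^L}.$$
Up to scale, the local minimizers of (1) are the local maximizers of $\Gamma$ at which $\Gamma>0$.

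**Theorem 2.1** ([LL20, JT20]). *Consider the network above, or its restriction to a linear subspace of parameters. If $\mathcal L(\theta(0))<\log2$, then along any segment of gradient flow $\mathcal L$ is nonincreasing and $\tilde\Gamma$ is nondecreasing. As $t\to\infty$, we have $\|\theta(t)\|\to\infty$, and $\theta(t)/\|\theta(t)\|$ converges to the direction of a KKT point.*

We call a network *$r$-robust* if $y_if(x;\theta)>0$ whenever $\|x-x_i\|<r$. When both labels occur and the inputs have norm $O(\sqrt d)$, this requires $r=O(\sqrt d)$.

## 3 Robust Limits of Gradient Flow for Nearly Orthogonal Data

We make the following assumptions, with $n\ge4$ and a parameter $\kappa\le3/2$.

- **(O1)** Half of the labels are positive, and the vectors $(x_i,\beta)$ are linearly independent.
- **(O2)** $|\langle x_i,x_j\rangle-d\cdot\mathbb 1(i=j)|\le\kappa d/n$ for all $i,j$.
- **(O3)** $\langle x_i,x_j\rangle\le-\beta$ for all $i\ne j$.

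Our first lemma gives three settings in which they hold.

**Lemma 3.1.** *Suppose that $\|x_i\|=\sqrt d$ and that half of the labels are positive. Let $p=\max_{i\ne j}|\langle x_i,x_j\rangle|$. Assumptions (O1)–(O3) hold with $\kappa=3/2$ in each of the following cases.*

1. *$\beta=0$ and $p=0$.*
2. *$\beta=1$, $n\le\frac{d+1}{3(p+1)}$, and $\langle x_i,x_j\rangle\le-1$ for $i\neq j$.*
3. *$\beta=1$, $n\le\frac{d}{8(p+1)}$, and each $x_i$ is replaced by $x_i-\frac1n\sum_jx_j$.*

The bound on $n$ in the second case is exactly the hypothesis of [VYS22, Theorem 4.1]. The third case has no condition on the signs of the correlations, and the centering does not use the labels. We now state our main theorem.

**Theorem 3.2.** *For every $L\ge3$ there are constants $K\in\mathbb N$ and $C>0$ for which the following holds. Let $n=8K(2^q-1)$ for an integer $q\ge1$. Suppose that (O1)–(O3) hold and that every hidden layer has width at least $n/2$. Then there is a nonempty open set of initializations from which every gradient flow trajectory converges in direction to a KKT point $\theta$ of Problem (1) satisfying*
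$$|f(x;\theta)-f(x';\theta)|\le\frac{C}{\sqrt d}\,\|x-x'\|\qquad\text{for all }x,x'\in\mathbb R^d.\tag{2}$$
*In particular, the limiting network is $(\sqrt d/C)$-robust.*

Centered data fall slightly outside the hypothesis of [VYS22]. A short adaptation of their argument shows that depth two remains non-robust under our assumptions.

**Proposition 3.3.** *Suppose that (O1)–(O3) hold and $L=2$. For every KKT point $\theta$ of Problem (1) and every $j\in[n]$, there is an $x$ with $\|x-x_j\|\le38\sqrt{d/n}$ and $y_jf(x;\theta)\le-1$.*

Together, these results separate depth two from all larger depths on random data.

**Corollary 3.4.** *Let $L\ge3$ and $\beta=1$, and take $n$ and the widths as in Theorem 3.2. Draw the inputs independently and uniformly from the sphere of radius $\sqrt d$, subtract their mean, and assign any balanced labels. Let $\delta\in(0,1)$, and suppose that $d\ge C'n^2\log(n/\delta)$ for a sufficiently large constant $C'$. With probability at least $1-\delta$:*

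- *every depth-two KKT point has an adversarial perturbation of size $O(\sqrt{d/n})$ at every example;*
- *at depth $L$, gradient flow converges in direction to an $\Omega(\sqrt d)$-robust network from a nonempty open set of initializations.*

The proofs for this section appear in Appendix A.

## 4 Robustness of Local Optima at Depth Three

The limits in Theorem 3.2 need not be locally optimal. Our next theorem shows that they can be.

**Theorem 4.1.** *There are constants $\kappa_0,C>0$ for which the following holds. Let $L=3$ and $n=8(2^q-1)$, and let the hidden widths be $3n/8$ and $n/4+2$. Suppose that (O1)–(O3) hold with $\kappa\le\kappa_0$ and with strict inequality in (O3). Then Problem (1) has a local minimizer satisfying (2). From a nonempty open set of initializations, gradient flow converges in direction to KKT points satisfying (2).*

*Moreover, there is a $\delta_0\in(0,1]$, depending on the data, such that both conclusions persist when each $x_i$ is replaced by any nonempty finite set of points within distance $\delta_0$ of $x_i$, all labeled $y_i$.*

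The last statement gives robustness on test data. Consider the mixture in which $i$ is uniform on $[n]$, $x\sim\mathsf N(x_i,\sigma^2I_d)$ and $y=y_i$.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\sigma\le\delta_0/(2\sqrt d)$ and train on $N$ samples from this mixture. With probability at least $1-Ne^{-d/2}-ne^{-N/n}$, both conclusions of the theorem hold. Each resulting network classifies the whole open ball of radius $\sqrt d/C-2$ around a fresh example correctly, with probability at least $1-e^{-d/2}$.*

For instance, take means of norm $\sqrt d$ with pairwise inner products $-2$, with $d/n$ sufficiently large and $\sigma$ sufficiently small. This mixture satisfies Assumption 2.2 of [FVBS23], under which they prove that depth-two KKT points are non-robust on test data.

The first layer in Theorem 4.1 has no neurons to spare. A condition of this kind is necessary.

**Proposition 4.3.** *Suppose that (O1)–(O3) hold with strict inequality in (O3), and let $L=3$, with any widths. Let $\theta$ be a local minimizer of Problem (1) in which two first-layer neurons have all incoming and outgoing weights equal to zero. Then the conclusion of Proposition 3.3 holds for $\theta$.*

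The proofs for this section appear in Appendix B.

## 5 Proof intuition

Take $L=3$ and orthogonal inputs. Split the examples into $k=n/8$ blocks. Each block has four parts $T_1,\dots,T_4$, with sizes $3,1,1,3$ and labels $+,-,+,-$. Write $t_j=\sum_{i\in T_j}\langle x,x_i\rangle/d$. Up to scale, the first layer computes three features per block:
$$\phi(t_1+t_2),\qquad\sqrt2\,\phi(t_2+t_3),\qquad\phi(t_3+t_4).$$
The four parts receive the codes
$$h_1=(1,0,0),\quad h_2=(1,\sqrt2,0),\quad h_3=(0,\sqrt2,1),\quad h_4=(0,0,1),$$
which satisfy $h_1+h_3=h_2+h_4$. A linear function that vanishes on both negative codes must therefore take opposite values on the positive codes, and conversely. In block $B$, the two such functions are
$$\alpha_B=\phi(t_1+t_2)-\phi(t_2+t_3),\qquad\alpha'_B=\phi(t_3+t_4)-\phi(t_2+t_3).$$

Let $H$ be a Hadamard matrix of order $k+1$ with its all-ones column removed. The second layer applies $\phi$ to $H\alpha$ and $H\alpha'$. Since the columns of $H$ sum to zero, the output is proportional to
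$$\frac{\|H\alpha\|_1-\|H\alpha'\|_1}{k+1}.$$
On a positive example, $\alpha$ is a signed coordinate vector and $\alpha'=0$, so this expression equals $1$. On a negative example it equals $-1$. On the other hand, $\|H\alpha\|_1\le(k+1)\|\alpha\|$ for every $\alpha$. Perturbations of different blocks therefore combine in $\ell_2$. At depth two they combine in $\ell_1$, which costs the factor $\sqrt n$.

It remains to explain why training preserves this network. Its squared norm is essentially a sum of $k$ copies of a problem on eight examples, and the configuration above is a strict local solution of that problem. The sizes $3,1,1,3$ make the four parts carry equal total multipliers, so the optimum gives the two signs in a block equal weight. The Hadamard matrix is invertible, so equal weights in every block force equal weights on all second-layer neurons. Hence the normalized margin drops at the boundary of a small neighborhood, and gradient flow cannot cross that boundary.

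## 6 Discussion

At depth two, margin maximization on nearly orthogonal data forces non-robustness. From depth three onward it does not, so an explanation of adversarial examples in deep networks must use more than the KKT conditions. Proposition 4.3 identifies one additional condition that suffices at depth three.

Our results have limits. The open sets have positive probability under Gaussian initialization, but we do not claim that this probability is large. We use balanced labels and a geometric sequence of sample sizes. We also use nonpositive correlations, which centering provides. It would be interesting to know whether robust limits can attract an open set when all correlations are slightly positive, and whether Proposition 4.3 has an analogue at larger depths.

## Appendix A. Proofs for Section 3

Write $z_i=(x_i,\beta)/\sqrt d$. We feed the network $z=(x,\beta)/\sqrt d$ in place of $(x,\beta)$. By homogeneity, this only rescales $\theta$ and time. Let $G$ be the Gram matrix of the $z_i$. Assumptions (O2) and (O3) imply $\beta\le\kappa d/n$, so
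$$\eta:=\max_{i,j}|G_{ij}-\mathbb 1(i=j)|\le2\kappa/n.$$
Each principal submatrix $G_S$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, by a Neumann series. This gives the following fact.

> **(P)** If $w\in\operatorname{span}\{z_i:i\in S\}$ and $\langle w,z_i\rangle>0$ for all $i\in S$, then $w$ is a positive combination of these $z_i$. Hence $\langle w,z_j\rangle\le0$ for $j\notin S$. The inequality is strict if (O3) is strict and $S\neq\emptyset$.

The proof of Theorem 3.2 has three steps.

1. Lemma A.1 proves quadratic growth of the norm for one block.
2. Lemmas A.2 and A.3 assemble the blocks and give a region of robust networks with a barrier at its boundary.
3. Lemma A.4 shows that such a barrier traps gradient flow.

### A.1 A single block

A *block* consists of eight examples, divided into parts $T_1,\dots,T_4$ with sizes $3,1,1,3$ and labels $+,-,+,-$. Its *encoder* has $D=L-2$ layers, and each encoder neuron is assigned a *support*.

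- The last encoder layer has three neurons, with supports $T_1\cup T_2$, $T_2\cup T_3$ and $T_3\cup T_4$.
- Every earlier layer, if there is one, has four neurons, with supports $T_1,\dots,T_4$.

A neuron outputs zero on examples outside its support. The encoder is described by a vector $e$ with positive entries. These are the values of each first-layer neuron on the examples in its support, and the weights between consecutive encoder neurons whose supports intersect. The encoder assigns a code $h_i\in\mathbb R^3$ to each example.

Every entry of $e$ belongs to one part $T_j$ and one layer $l$. For given $j$ and $l$ there is a single entry, with two exceptions: $T_1$ and $T_4$ each have a triple in the first layer, and $T_2$ and $T_3$ each have a pair in the last layer. Let $t_{jl}$ be the single entry, $\sqrt3$ times the mean of the triple, or the norm of the pair. Let $V$ be the sum of squared deviations of the two triples from their means. Then
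$$\|e\|^2=V+\sum_{j,l}t_{jl}^2.$$
The codes of $T_j$ are positive multiples of the unit vector $g_j$, where
$$g_1=(1,0,0),\quad g_2=(c,b,0),\quad g_3=(0,b',c'),\quad g_4=(0,0,1),$$
with $b=\sqrt{1-c^2}$ and $b'=\sqrt{1-c'^2}$. Their mean is $\rho_j\big(\prod_lt_{jl}\big)g_j$, where $\rho=(1/\sqrt3,1,1,1/\sqrt3)$.

Let $e^*$ be the encoder with $V=0$, all $t_{jl}=1$, and $c=c'=1/\sqrt3$. For $v_1,\dots,v_4\in\mathbb R^3$ and $A_1,\dots,A_4>0$, define
$$F_v(h)=\sum_{j=1}^4(-1)^{j+1}\phi(\langle v_j,h\rangle),\qquad\Psi(e,v,A)=\|e\|^2+\sum_{j=1}^4\Big(A_j+\frac{\|v_j\|^2}{A_j}\Big).$$
Set
$$v_1^*=-v_3^*=\frac{(\sqrt2,-1,0)}{\sqrt3},\qquad v_4^*=-v_2^*=\frac{(0,-1,\sqrt2)}{\sqrt3},\qquad\gamma=\frac{\sqrt2}3.$$
At the *base point* $(e^*,v^*,\mathbf 1)$, a code of $T_j$ has inner product $\gamma$ with $v_j^*$, inner product $-\gamma$ with the other vector of the same parity, and inner product $0$ with the remaining two. Thus $y_iF_{v^*}(h_i)=\gamma$ for all eight examples, and $\Psi=4D+8=4L$.

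**Lemma A.1.** *There are constants $c_0,\varepsilon_0>0$ such that the following holds. If $(e,v,A)$ is within distance $\varepsilon_0$ of the base point and $y_iF_v(h_i)\ge\gamma$ for all eight examples, then*
$$\Psi(e,v,A)\ge4L+c_0\|(e,v,A)-(e^*,v^*,\mathbf 1)\|^2.$$

*Proof.* Write
$$r_{jl}=\log t_{jl},\qquad r_j=\sum_lr_{jl},\qquad s=\log(\sqrt3c),\qquad s'=\log(\sqrt3c').$$
The numbers $r_{jl},s,s'$, together with the deviations of the triples, are smooth local coordinates for $e$. Let $\delta=\|e-e^*\|$.

Near the base point, $\langle v_j,g_j\rangle>0$, and the other vector of the same parity has negative inner product with $g_j$. Averaging the constraints over $T_j$ therefore gives
$$\langle v_j,g_j\rangle-\sum_{j':\,j'-j\text{ odd}}\phi(\langle v_{j'},g_j\rangle)\ \ge\ \frac{\gamma}{\rho_j}\exp(-r_j).\tag{3}$$

**Part 1: choice of multipliers.** Put $\xi=(c'/c-1)_+/b'$ and $\xi'=(c/c'-1)_+/b$, and let
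$$\lambda_1=\frac1b,\qquad\lambda_2=\frac{\sqrt{1-\xi'^2}}{bc'},\qquad\lambda_3=\frac{\sqrt{1-\xi^2}}{b'c},\qquad\lambda_4=\frac1{b'}.$$
The numbers $m_j=\log(\gamma\lambda_j/\rho_j)$ vanish at the base point and are $O(\delta)$.

Multiply (3) by $\lambda_j$ and sum over $j$. We bound the left side using $\lambda\phi(t)\ge\lambda't$ for $0\le\lambda'\le\lambda$. At the base point, $\lambda_1c=\lambda_2/3$ and $\lambda_3bb'=2\lambda_2/3$, so both are below $\lambda_2$ nearby. Hence the terms containing $v_1$ sum to at most $\langle v_1,\nu_1\rangle$, and those containing $v_3$ sum to at most $\langle v_3,\nu_3\rangle$, where
$$
\begin{aligned}
\nu_1&=\lambda_1g_1-\lambda_1c\,g_2=(b,-c,0),\\
\nu_3&=\lambda_3g_3-\lambda_3bb'g_2-\min(\lambda_4,\lambda_3c')\,g_4=-\sqrt{1-\xi^2}\,\nu_1+(\lambda_3c'-\lambda_4)_+\,g_4.
\end{aligned}
$$
Since $(\lambda_3c'-\lambda_4)_+\le\xi$, both vectors have norm at most one.

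The block is symmetric under $j\mapsto5-j$, reversal of the three coordinates, and exchange of primed and unprimed quantities. This symmetry gives $\nu_4$ and $\nu_2$. Altogether,
$$\sum_j\langle v_j,\nu_j\rangle\ge\sum_j\exp(m_j-r_j),\qquad\|\nu_j\|\le1,\qquad\nu_j=v_j^*+O(\delta).\tag{4}$$

**Part 2: growth in the encoder.** We have
$$\prod_j\lambda_j=\frac{\sqrt{(1-\xi^2)(1-\xi'^2)}}{c(1-c^2)\,c'(1-c'^2)}.$$
As a function of $s$, $\log(c(1-c^2))$ has first derivative $0$ and second derivative $-3$ at $s=0$. Also $\xi^2+\xi'^2=\frac32(s-s')^2+O(\delta^3)$. Therefore
$$\sum_jm_j=\tfrac32(s^2+s'^2)-\tfrac34(s-s')^2+O(\delta^3)=\tfrac34(s+s')^2+O(\delta^3).\tag{5}$$
Moreover, $m_1=s/2+O(\delta^2)$ and $m_4=s'/2+O(\delta^2)$.

Let $E=\Psi-4L$, and define the sum of nonnegative terms
$$X=\sum_j\Big[2\big(\|v_j\|-\langle v_j,\nu_j\rangle\big)+\frac{(A_j-\|v_j\|)^2}{A_j}\Big].$$
Then $\Psi=\|e\|^2+X+2\sum_j\langle v_j,\nu_j\rangle$. By (4), Taylor expansion and (5),
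$$
\begin{aligned}
E&\ge X+V+\sum_{j,l}\big(\exp(2r_{jl})-1\big)+2\sum_j\big(\exp(m_j-r_j)-1\big)\\
&\ge X+V+2\sum_jm_j+2\sum_{j,l}r_{jl}^2+\sum_j(m_j-r_j)^2-O(\delta^3)\\
&\ge X+\Big[V+2\sum_{j,l}r_{jl}^2+(s/2-r_1)^2+(s'/2-r_4)^2\Big]-O(\delta^3).
\end{aligned}
$$
The bracket is a positive definite quadratic form in the local coordinates. For small $\varepsilon_0$ it follows that $0\le X\le E$ and $\delta=O(\sqrt E)$.

**Part 3: growth in $v$ and $A$.** Let $\hat v_j=v_j/\|v_j\|$. Then
$$\|\hat v_j-\nu_j\|^2\le2(1-\langle\hat v_j,\nu_j\rangle)=O(X),$$
so $\hat v_j=v_j^*+O(\sqrt E)$. In particular, $\langle\hat v_j,g_j\rangle=\gamma/\rho_j+O(\sqrt E)$, and (3) gives $\|v_j\|\ge1-O(\sqrt E)$. On the other hand,
$$2\sum_j\|v_j\|\le\Psi-\|e\|^2\le8+O(\sqrt E).$$
Hence $\|v_j\|=1+O(\sqrt E)$ for every $j$. Finally, $X\le E$ gives $A_j=1+O(\sqrt E)$. ∎

### A.2 Assembling the blocks

Let $n=8Kk$ with $k=2^q-1$. Partition the examples into $K$ *groups* of $k$ blocks, and give each block its own encoder in layers $1,\dots,L-2$. Each group has $2(k+1)$ *head neurons* in layer $L-1$, whose support is the whole group. Half are *positive*, with output weights written $a_r$. The others are *negative*, with output weights written $-a_r$.

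This uses at most $n/2$ neurons in each hidden layer. Any remaining neurons have empty support, and the output neuron has support $[n]$. For neurons in consecutive layers, the lower support is either contained in the upper one or disjoint from it.

Let $\mathcal V$ be the subspace of parameters in which:

- each first-layer row with support $S$ lies in $\operatorname{span}\{z_i:i\in S\}$;
- all weights between neurons with disjoint supports vanish.

A first-layer row $w$ in this subspace is determined by its values $\langle w,z_i\rangle$ for $i\in S$. Thus $\theta\in\mathcal V$ defines a vector $e_B$ for each block $B$.

Let $\Omega$ be the set of $\omega\in\mathcal V^\perp$ in which:

- each first-layer row has negative inner product with every $z_i$ outside its support;
- all weights between neurons with disjoint supports are negative.

This set is open in $\mathcal V^\perp$. It is nonempty because the $z_i$ are linearly independent.

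**Lemma A.2.** *Suppose that $\theta\in\mathcal V$ has all $e_B$ positive, and let $\omega\in\Omega\cup\{0\}$. Under $\theta+\omega$, each neuron outputs zero on the examples outside its support, and its values on the examples in its support do not depend on $\omega$. In particular, $\mathcal L(\theta+\omega)=\mathcal L(\theta)$.*

*Proof.* For the first layer, this follows from (P) and the definition of $\Omega$. Consider a later neuron with support $S$, and an example $i$. By induction, only lower neurons whose support contains $i$ contribute. If $i\in S$, then $\omega$ vanishes on the weights from these neurons. If $i\notin S$, their supports are disjoint from $S$, so these weights are nonpositive and the output is zero. ∎

Let $H\in\{\pm1\}^{(k+1)\times k}$ be the Sylvester–Hadamard matrix without its all-ones column. Within a group, its columns index the blocks. Its rows index the positive head neurons, and separately the negative ones.

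For a block $B$, split the head neurons of its group into four *teams*. The positive neurons with $H_{rB}=1$ form $J_{B1}$, and the other positive neurons form $J_{B3}$. The negative neurons with $H_{rB}=1$ form $J_{B4}$, and the other negative neurons form $J_{B2}$. Each team has $(k+1)/2$ members.

Let $u_{rB}\in\mathbb R^3$ be the weights from block $B$ to head neuron $r$. When all $a_r>0$, define
$$A_{Bj}=\frac1k\sum_{r\in J_{Bj}}a_r^2,\qquad v_{Bj}=\frac1{\sqrt k}\sum_{r\in J_{Bj}}a_ru_{rB},\qquad u^\perp_{rB}=u_{rB}-\frac{a_rv_{Bj}}{\sqrt k\,A_{Bj}}\quad(r\in J_{Bj}),$$
and
$$\Delta(\theta)^2=\sum_B\|(e_B,v_B,A_B)-(e^*,v^*,\mathbf 1)\|^2+\sum_{r,B}\|u_{rB}^\perp\|^2.$$

Define $\theta^*\in\mathcal V$ by
$$e_B=e^*,\qquad a_r=a^*:=\sqrt{2k/(k+1)},\qquad u_{rB}=a^*v_j^*/\sqrt k\quad(r\in J_{Bj}).$$
Then $\Delta(\theta^*)=0$ and, by Lemma A.2, $\mu(\theta^*)=\gamma\sqrt k$. For a small constant $\varepsilon>0$, let
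$$\mathcal R=\big\{\theta\in\mathcal V:\ \text{all }a_r>0,\ \ \mu(\theta)=\gamma\sqrt k,\ \ \Delta(\theta)\le\varepsilon/\sqrt k\big\}.$$

**Lemma A.3.** *There are constants $\varepsilon,c_1>0$, independent of $K$ and $k$, such that the following holds whenever $\eta k\sqrt K\le c_1$. The set $\mathcal R$ is compact, and every $\theta\in\mathcal R$ satisfies:*

1. *$\|W_l\|_2=O(1)$ for $l<L$, and $\|W_L\|_2=O(\sqrt{Kk})$;*
2. *if $\Delta(\theta)=\varepsilon/\sqrt k$, then $\|\theta\|>\|\theta^*\|$.*

*Proof.* Write $\Delta=\Delta(\theta)$. For small $\varepsilon$, every $e_B$ is positive, so Lemma A.2 applies.

**Part 1: the output weights.** Fix a group, and let $\zeta=(a_r^2-a^{*2})_r$, indexed by its positive head neurons. For each block $B$ of the group,
$$\langle\mathbf 1,\zeta\rangle=k(A_{B1}+A_{B3}-2),\qquad(H^\top\zeta)_B=k(A_{B1}-A_{B3}).$$
The columns of $[\mathbf 1,H]$ are orthogonal, so $(k+1)\|\zeta\|^2\le4k^2\Delta^2$ and $\|\zeta\|\le2\varepsilon$. The same holds for the negative neurons. Thus $a_r^2\in[1/2,3]$ throughout $\mathcal R$. All other coordinates are bounded in terms of $\Delta$, so $\mathcal R$ is compact. We also obtain
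$$\sqrt k\,u_{rB}/a_r=v_j^*+O(\varepsilon)\qquad(r\in J_{Bj}).\tag{6}$$

**Part 2: spectral norms.** The bound on $W_L$ follows from Part 1.

The matrix $W_{L-1}$ is block diagonal across groups. At $\theta^*$, the matrix of a group is $\sqrt{2/(k+1)}$ times the stack of $H\otimes v_1^{*\top}$ and $H\otimes v_4^{*\top}$. Its spectral norm is at most $2$. The matrix of that group at $\theta$ differs from it by
$$O\Big(\sum_r(a_r-a^*)^2+\Delta^2\Big)=O(\varepsilon^2)$$
in squared Frobenius norm.

The layers $2,\dots,L-2$ are block diagonal, with blocks of bounded size and bounded entries. Finally, $W_1$ is a matrix of that form times the matrix with rows $z_i$. The latter has squared spectral norm at most $1+n\eta\le4$.

**Part 3: the barrier.** Let $i$ be an example of block $B$. Up to sign, team $j$ contributes
$$\sum_{r\in J_{Bj}}a_r\phi(\langle u_{rB},h_i\rangle)\ \ge\ \sqrt k\,\phi(\langle v_{Bj},h_i\rangle)$$
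to the output. Consider either team whose sign is $y_i$. By (6), its neurons are all active or all inactive on $h_i$, so equality holds for that team. Consequently
$$\sqrt k\,y_iF_{v_B}(h_i)\ge y_if(x_i;\theta)\ge\gamma\sqrt k,$$
and Lemma A.1 applies to every block.

We now decompose the norm. The Pythagorean identity within each team gives
$$\sum_r\|u_{rB}\|^2=\sum_j\frac{\|v_{Bj}\|^2}{A_{Bj}}+\sum_r\|u_{rB}^\perp\|^2.$$
Each group has $k$ blocks, so $\sum_ra_r^2=\sum_{B,j}A_{Bj}$. A first-layer row with vector of values $\chi$ on its support $S$ has squared norm $\chi^\top G_S^{-1}\chi$, and $\|G_S^{-1}-I\|_2=O(\eta)$ because $|S|\le4$. Hence
$$\|\theta\|^2=\sum_B\big[\Psi(e_B,v_B,A_B)+e_B^\top E_Be_B\big]+\sum_{r,B}\|u_{rB}^\perp\|^2,$$
where the matrices $E_B$ depend only on the data and satisfy $\|E_B\|_2=O(\eta)$.

Subtract the same identity at $\theta^*$. Lemma A.1 and Cauchy–Schwarz over the $Kk$ blocks give
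$$\|\theta\|^2-\|\theta^*\|^2\ge\min(c_0,1)\,\Delta^2-O\big(\eta\sqrt{Kk}\big)\,\Delta.$$
At $\Delta=\varepsilon/\sqrt k$ this is positive, provided $c_1$ is small enough relative to $\varepsilon$. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.4.** *In the setting of Theorem 2.1, let $\mathcal C$ be an open cone of parameters. Suppose that some $\theta_0\in\mathcal C$ satisfies*
$$\Gamma(\theta_0)>\Gamma_0:=\max\Big(0,\ \sup_{\partial\mathcal C\setminus\{0\}}\Gamma\Big).$$
*Then $\mathcal C$ contains a local maximizer of $\Gamma$ with positive margin. It also contains a nonempty open set on which $\mathcal L<\log2$ and from which no trajectory leaves $\mathcal C$.*

*Proof.* The maximum of $\Gamma$ over unit vectors in the closure of $\mathcal C$ cannot lie on the boundary. This proves the first claim.

For the second, note that $\tilde\Gamma\le\Gamma$. Since $\ell(\mu)\le\mathcal L\le n\ell(\mu)$, we have $\tilde\Gamma(t\theta_0)\to\Gamma(\theta_0)$ and $\mathcal L(t\theta_0)\to0$ as $t\to\infty$. Thus
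$$\{\theta\in\mathcal C:\ \mathcal L(\theta)<\log2,\ \tilde\Gamma(\theta)>\Gamma_0\}$$
is open and nonempty. Both inequalities persist along gradient flow, by Theorem 2.1. The first excludes the origin, and the second excludes the rest of $\partial\mathcal C$. ∎

We now prove the theorem. Since $\eta\le3/n$, we have $\eta k\sqrt K\le3/(8\sqrt K)$. Fix a constant $K$ large enough that Lemma A.3 applies, and let
$$\mathcal C=\{t\theta:\ t>0,\ \theta\in\mathcal R,\ \Delta(\theta)<\varepsilon/\sqrt k\}.$$
Rescaling to margin $\gamma\sqrt k$ is continuous on $\{\mu>0\}$, so $\mathcal C$ is open in $\mathcal V$. Its nonzero boundary points are multiples of points of $\mathcal R$ with $\Delta=\varepsilon/\sqrt k$. These form a compact set, and each has the same margin as $\theta^*$ and a larger norm. Lemma A.4 therefore applies to the network restricted to $\mathcal V$. Let $\mathcal U\subset\mathcal C$ be the open set it provides.

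Initialize the full network in $\mathcal U+\Omega$, which is open in the full parameter space. By Lemma A.2, the loss on the open set $\mathcal C+\Omega$ depends only on the component in $\mathcal V$. While the trajectory is in this set, its component in $\mathcal V^\perp$ is constant, and its component in $\mathcal V$ follows gradient flow for the restricted network. The latter never reaches $\partial\mathcal C$. Hence the trajectory stays in $\mathcal C+\Omega$ forever.

By Theorem 2.1 for the full network, the norm diverges and the direction converges to that of a KKT point. The constant component vanishes after normalization, so this KKT point is a positive multiple of some $\theta\in\mathcal R$.

By Lemma A.3, $f(\cdot\,;\theta)$ is $O(\sqrt{Kk/d})$-Lipschitz in $x$, and its margin is $\gamma\sqrt k$. A KKT point has margin exactly one, since some multiplier must be positive. Dividing by $\gamma\sqrt k$ gives (2). ∎

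### A.4 Proof of Proposition 3.3

The argument adapts that of [VYS22]. Call a feasible network *one-sided* if its function can be written as
$$f=\sum_rs_r\phi(\langle w_r,z\rangle),\qquad w_r=\sum_{i:\,y_i=s_r}c_{ri}z_i,$$
where $s_r\in\{\pm1\}$, $c_{ri}\ge0$, and $c_{ri}=0$ whenever $y_if(x_i)>1$.

**One-sided networks are not robust.** By (O3), neurons with $s_r\ne y_i$ vanish at $x_i$, and
$$1\le y_if(x_i)\le\|z_i\|^2\sum_rc_{ri}\le2\sum_rc_{ri}.$$
Thus $\sum_rc_{ri}\ge1/2$, and so $y_if(x_i)=1$ for every $i$.

Suppose that $y_j=-1$; the other case is symmetric. Let
$$x=x_j+\frac{38}n\sum_{i:\,y_i=1}x_i,\qquad z=(x,\beta)/\sqrt d.$$
Then $\|x-x_j\|\le38\sqrt{d/n}$. For a negative example $l$, (O3) gives $\langle z_l,z\rangle\le\langle z_l,z_j\rangle$, so the negative neurons contribute at least $-1$ at $x$. For a positive example $l$, (O2) gives
$$\langle z_l,z\rangle\ge-\frac3{2n}+\frac{38}n\cdot\frac14=\frac8n.$$
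The coefficients of the positive neurons sum to at least $n/4$. Hence $f(x)\ge2-1=1$.

**Depth-two KKT points are one-sided.** A neuron with output weight $a$ has incoming weights $w=a\sum_i\lambda_iy_i\sigma_iz_i$, where $\sigma_i\in[0,1]$ vanishes if $\langle w,z_i\rangle<0$. Write $w=w'-w''$, where $w'$ collects the examples with $ay_i>0$. Both vectors are nonnegative combinations of examples. Then
$$0\le\langle w,w''\rangle=\langle w',w''\rangle-\|w''\|^2\le-\|w''\|^2,\tag{7}$$
so $w''=0$. Absorbing $|a|$ into $w$ gives the required form. ∎

### A.5 Proof of Lemma 3.1 and Corollary 3.4

In all three cases of the lemma, the original Gram matrix is strictly diagonally dominant. The original inputs are therefore linearly independent. After a common translation they remain affinely independent, which gives (O1) in the third case as well.

Assumptions (O2) and (O3) are immediate in the first two cases. In the third, the centered inner products differ from $d\cdot\mathbb 1(i=j)-d/n$ by at most $4p\le d/(2n)-4$. This gives both assumptions.

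For uniform points on the sphere, $\mathbb P(|\langle x_i,x_j\rangle|>t\sqrt d)\le2e^{-t^2/2}$. A union bound gives $p=O(\sqrt{d\log(n/\delta)})$ with probability at least $1-\delta$. The third case then applies, and the corollary follows from Theorem 3.2 and Proposition 3.3. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1 and Corollary 4.2

Use the construction of Appendix A.2 with $L=3$ and $K=1$. It has exactly the stated widths. Since $\eta k\le\kappa/4$, Lemma A.3 applies when $\kappa_0$ is small. Here $\mathcal V^\perp$ contains only first-layer components.

By (P) and compactness, the first-layer preactivations outside the supports are bounded above by a negative number on $\mathcal R$. Hence there is a $\tau\in(0,1]$ such that $\theta+\omega$ and $\theta$ have the same training outputs whenever $\theta\in\mathcal R$, $\omega\in\mathcal V^\perp$ and $\|\omega\|\le\tau$. The cone
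$$\mathcal C'=\{t(\theta+\omega):\ t>0,\ \theta\in\mathcal R,\ \Delta(\theta)<\varepsilon/\sqrt k,\ \omega\in\mathcal V^\perp,\ \|\omega\|<\tau\}$$
is open in the full parameter space.

Let $\theta_0$ minimize the norm on $\mathcal R$. By Lemma A.3, $\theta_0\in\mathcal C'$. A nonzero boundary point of $\mathcal C'$ is a multiple of some $\theta+\omega$ with $\Delta(\theta)=\varepsilon/\sqrt k$ or $\|\omega\|=\tau$. In either case, $\theta+\omega$ has the same margin as $\theta_0$ and a strictly larger norm. By compactness,
$$\Gamma(\theta_0)>\sup_{\partial\mathcal C'\setminus\{0\}}\Gamma.$$

Now replace each example by points within distance $\delta_0$. This changes $\Gamma$ by at most $\delta_0$, uniformly in the parameters. For small $\delta_0$, the strict inequality persists, and every $\theta+\omega$ above retains margin at least $\gamma\sqrt k/2$.

Lemma A.4 and Theorem 2.1 now give a local minimizer and an open set of initializations whose limit directions lie in the closure of $\mathcal C'$. Since $\|\omega\|\le1$, the spectral bounds of Lemma A.3 give (2) for all these networks. This proves the theorem.

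For the corollary, the probability that some cluster is never sampled is at most $ne^{-N/n}$. Each sample lies within $2\sigma\sqrt d\le\delta_0$ of its mean, except with probability $e^{-d/2}$. On these events the theorem applies. A fresh example within $\delta_0$ of its mean is within distance $2$ of a training example with the same label, and (2) completes the proof. ∎

### B.2 Proof of Proposition 4.3

We show that the network is one-sided in the sense of Appendix A.4.

**Part 1: no first-layer neuron is active on both classes.** Suppose that a neuron with incoming weights $w$ is strictly active on exactly the examples $S_+\cup S_-$, where $S_+$ and $S_-$ are nonempty sets of positive and negative examples. Let $w^\pm$ be the projection of $w$ onto $\operatorname{span}\{z_i:i\in S_\pm\}$.

By (P), the neuron $w^\pm$ has the same outputs as $w$ on $S_\pm$ and vanishes on all other examples. Also $\langle w^+,w^-\rangle<0$. Therefore
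$$\|w^+\|^2+\|w^-\|^2=\langle w,w^++w^-\rangle<\|w\|\sqrt{\|w^+\|^2+\|w^-\|^2}.$$

Let $u$ be the outgoing weights of this neuron, and let $a$ be the vector of output weights. Local minimality under rescaling gives $\|u\|=\|w\|$. Split $u=u^++u^-$, where $u^+$ keeps the coordinates with $a_ju_j>0$. Cauchy–Schwarz yields
$$\|w^+\|\|u^+\|+\|w^-\|\|u^-\|<\|w\|\|u\|.\tag{8}$$

Replace $(w,u)$ by $\sqrt{1-t}\,(w,u)$. Place $\sqrt t\,(w^+,u^+)$ and $\sqrt t\,(w^-,u^-)$ in the two unused neurons. Rescale each so that its incoming and outgoing norms agree, omitting it if its outgoing weights are zero.

On a positive example, the second-layer preactivations change by a nonnegative multiple of $-u^-$, which cannot decrease the output. On a negative example, they change by a nonnegative multiple of $-u^+$, which cannot increase it. The new network is therefore feasible. By (8), its norm is strictly smaller for every small $t>0$. This contradicts local minimality.

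**Part 2: the KKT conditions.** Let $h_i=\phi(W_1z_i)$. These vectors are nonnegative and nonzero. By Part 1, those of opposite classes are orthogonal.

A Clarke subgradient is a convex combination of limits of gradients. Hence the rows $u_j$ of $W_2$ and $w_r$ of $W_1$ satisfy
$$u_j=a_j\sum_i\lambda_iy_i\sigma_{ji}h_i,\qquad w_r=\sum_{i,j}\lambda_iy_ia_ju_{jr}\sigma_{rji}z_i,$$
where $0\le\sigma_{rji}\le\sigma_{ji}\le1$, and $\sigma_{ji}=0$ if $\langle u_j,h_i\rangle<0$.

Applying the argument of (7) to $u_j$ shows that $\lambda_i\sigma_{ji}=0$ whenever $a_jy_i<0$. Thus $u_j$ is nonnegative, the second-layer ReLUs act linearly on every input, and
$$f=\sum_r\Big(\sum_ja_ju_{jr}\Big)\phi(\langle w_r,z\rangle).$$
Moreover, $u_{jr}>0$ only if neuron $r$ is active on the class $\operatorname{sign}(a_j)$. By Part 1, there is at most one such class for each $r$. The formula for $w_r$ then expresses it as a nonnegative combination of examples of that class with $\lambda_i>0$. The network is one-sided, and Appendix A.4 gives the conclusion. ∎
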